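# A Short Proof of the Huang–Deng Theorem on Set-Valued Mixed Variational-like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Deng proved an existence and convergence theorem for a set-valued mixed variational-like inequality posed on the whole of a real Hilbert space. They assume Lipschitz, strong monotonicity, antisymmetry and convexity conditions, a form $b$ that is linear in its first argument, and bounds on the constants and the step size. We give a short, self-contained proof of this theorem, with the same constants and step sizes, after correcting a sign misprint in one of their definitions. We show that the hypotheses force $\eta(v,u)=L(v-u)$ for a bounded linear operator $L$, and force $b$ to be bilinear. The inequality is then an equation, and the auxiliary problem is solved by a formula.

*Key Words:* mixed variational-like inequality; auxiliary principle; set-valued mapping; explicit iteration; existence; convergence.

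## 1. INTRODUCTION

In a variational-like inequality, the increment $v-u$ of an ordinary variational inequality is replaced by a mapping $\eta(v,u)$. Projection methods do not apply directly to such problems. A common substitute is the auxiliary principle of Glowinski, Lions and Trémolières [2], in which each iterate is defined as the solution of another inequality. One must then show both that the iterates exist and that they converge.

Noor [7] applied this principle to set-valued mixed variational-like inequalities. Huang and Deng [3] pointed out that he had assumed the solvability of the auxiliary problem. They established it by a minimax lemma of Ky Fan type in the weak topology, followed by a Minty-type limiting argument. They then compared consecutive auxiliary inequalities to obtain their main result [3, Theorem 4.1]. Later work on related problems also proceeds through an existence theorem for the auxiliary problem [10], in several cases by KKM theory [1, 5].

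In this paper we prove [3, Theorem 4.1] without any such existence theorem. A strongly monotone mapping defined on the whole space cannot take all its values in a half-space. Because of this, the concavity hypothesis of [3] makes $\eta$ affine in each argument, and the Lipschitz bound then gives $\eta(v,u)=L(v-u)$. The hypotheses on $b$ make it bilinear. The algorithm thus becomes an explicit recursion, and one norm estimate proves its convergence. We use no compactness, weak topology or minimax principle. The only outside tools are the Riesz representation theorem and the basic properties of adjoints.

The contribution is this reduction (Lemma 2.1), which we have not found in the literature. The explicit recursion is of the type introduced by Zarantonello [9], the selection of nearby points from the sets is Nadler's [6], and the splitting used in the final estimate follows [3]. The closest observation known to us is that of Liu and Li [4], who showed that Lipschitz and monotonicity conditions of the kind used here make $N(T(\cdot),y)$ single-valued. Zălinescu [8] discusses other degenerate hypotheses involving $\eta$. We use neither result.

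## 2. PRELIMINARIES

Let $H\neq\{0\}$ be a real Hilbert space. Write $CB(H)$ for the family of its nonempty closed bounded subsets, and $D$ for the Hausdorff metric. Let $N,\eta:H\times H\to H$, $T,A:H\to CB(H)$ and $b:H\times H\to\mathbb R$. The problem is to find $u\in H$, $w\in T(u)$ and $y\in A(u)$ such that

$$\langle N(w,y),\eta(v,u)\rangle+b(u,v)-b(u,u)\ge0,\qquad\forall v\in H.\tag{2.1}$$

**ASSUMPTION 2.1.** There are positive constants $\alpha,\beta,\gamma,\delta,\mu,\nu,\xi,\sigma$ such that, for all $u,v,x,x',y,y'\in H$:

(a) $\|N(x,y)-N(x',y)\|\le\beta\|x-x'\|$ and $\|N(x,y)-N(x,y')\|\le\xi\|y-y'\|$;

(b) $D(T(u),T(v))\le\nu\|u-v\|$ and $D(A(u),A(v))\le\mu\|u-v\|$;

(c) $\langle N(w,y)-N(w',y),u-v\rangle\ge\alpha\|u-v\|^2$ whenever $w\in T(u)$ and $w'\in T(v)$;

(d) $\langle\eta(u,v),u-v\rangle\ge\sigma\|u-v\|^2$ and $\|\eta(u,v)\|\le\delta\|u-v\|$;

(e) $\eta(u,v)=-\eta(v,u)$, and $\langle N(x,y),\eta(u,\cdot)\rangle$ is concave;

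(f) $b(\cdot,v)$ is linear, $b(u,\cdot)$ is convex, and $b(u,v)\le\gamma\|u\|\|v\|$.

Conditions (a)–(c) give $\alpha\le\beta\nu$, and (d) gives $\sigma\le\delta$. Hence all square roots below are real. Put

$$\kappa=\sqrt{1-2\sigma+\delta^2}.$$

*Remark 2.1.* These are the hypotheses of [3, Theorem 4.1], less three that we do not need: a growth bound on $N$, upper semicontinuity of the function in (e), and the inequality $b(u,v)-b(u,w)\le b(u,v-w)$. In [3, Definition 2.3(a)], the first inequality of (d) is printed with $v-u$ in place of $u-v$. This is a misprint, since Example 2.2 and estimate (4.9) of [3] use the sign in (d). We treat the printed version in Remark 4.1.

**LEMMA 2.1.** *Under Assumption 2.1, there are bounded linear operators $L,B$ on $H$ such that*

$$\eta(v,z)=L(v-z),\qquad b(u,v)=\langle Bu,v\rangle,\qquad\forall u,v,z\in H,$$

*with $\|B\|\le\gamma$, $\|L\|\le\delta$ and $\|I-L\|\le\kappa$.*

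*Proof.* By (f), both $b(u,\cdot)$ and $-b(u,\cdot)=b(-u,\cdot)$ are convex, so $b(u,\cdot)$ is affine. The bound in (f), applied to $\pm u$, gives $|b(u,v)|\le\gamma\|u\|\|v\|$, and in particular $b(u,0)=0$. Thus $b$ is a bounded bilinear form, and the Riesz theorem provides $B$.

Next, fix $u,v,v'\in H$ and $t\in[0,1]$, and set

$$h=\eta(u,tv+(1-t)v')-t\eta(u,v)-(1-t)\eta(u,v').$$

By (e), $\langle N(x,0),h\rangle\ge0$ for every $x\in H$. Choose $w\in T(0)$ and, for each $s>0$, choose $w_s\in T(-sh)$. Then (c) gives

$$\alpha s\|h\|^2\le\langle N(w,0)-N(w_s,0),h\rangle\le\langle N(w,0),h\rangle.$$

Letting $s\to\infty$ shows that $h=0$. So $\eta$ is affine in its second argument and, by antisymmetry, in its first.

Now fix $z$. Since $\eta(v,\cdot)$ is affine and $\eta(v,v)=0$,

$$\eta(v,z)-\eta(v,0)=\eta(v,v+z).$$

The left side is affine in $v$, and the right side has norm at most $\delta\|z\|$. A bounded affine mapping on $H$ is constant, so both sides equal their value at $v=0$, which is $\eta(0,z)=-\eta(z,0)$. The mapping $L=\eta(\cdot,0)$ is affine and vanishes at $0$, so it is linear, and we have shown that $\eta(v,z)=Lv-Lz$. Finally, (d) gives $\|L\|\le\delta$ and

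$$\|v-Lv\|^2=\|v\|^2-2\langle Lv,v\rangle+\|Lv\|^2\le\kappa^2\|v\|^2.\qquad\blacksquare$$

## 3. AUXILIARY PROBLEM AND ALGORITHM

Fix $\rho>0$. For $u\in H$, $w\in T(u)$ and $y\in A(u)$, the auxiliary problem $P(u,w,y)$ of [3] asks for $z\in H$ such that

$$\langle z-u,v-z\rangle+\rho\big[\langle N(w,y),\eta(v,z)\rangle+b(u,v)-b(u,z)\big]\ge0,\qquad\forall v\in H.\tag{3.1}$$

With $L$ and $B$ as in Lemma 2.1, define

$$F(u,w,y)=L^*N(w,y)+Bu.$$

**THEOREM 3.1.** *Under Assumption 2.1, inequality (2.1) is equivalent to $F(u,w,y)=0$, and $P(u,w,y)$ has the unique solution $z=u-\rho F(u,w,y)$.*

*Proof.* By Lemma 2.1, the left sides of (2.1) and (3.1) are, respectively,

$$\langle F(u,w,y),v-u\rangle\qquad\text{and}\qquad\langle z-u+\rho F(u,w,y),v-z\rangle.$$

Each is nonnegative for all $v\in H$ exactly when its first factor is zero. $\blacksquare$

The following is the algorithm of [3]. We write $c_n=1+1/n$.

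**Algorithm 3.1.** Start from any $u_0\in H$, $w_0\in T(u_0)$ and $y_0\in A(u_0)$. For $n\ge1$, let $u_n$ solve $P(u_{n-1},w_{n-1},y_{n-1})$, and choose $w_n\in T(u_n)$ and $y_n\in A(u_n)$ with

$$\begin{aligned}\|w_n-w_{n-1}\|&\le c_nD(T(u_n),T(u_{n-1})),\\ \|y_n-y_{n-1}\|&\le c_nD(A(u_n),A(u_{n-1})).\end{aligned}$$

These choices are possible. If the Hausdorff distance is positive, this follows from its definition and $c_n>1$. If it is zero, the two closed sets coincide and we keep the previous point. By Theorem 3.1, the algorithm is therefore well defined under Assumption 2.1, and

$$u_{n+1}-u_n=-\rho F(u_n,w_n,y_n),\qquad n\ge0.\tag{3.2}$$

## 4. EXISTENCE AND CONVERGENCE THEOREM

**THEOREM 4.1** (Huang and Deng [3]). *Let Assumption 2.1 hold, put $k=\beta\nu\kappa+\gamma+\delta\xi\mu$, and suppose that*

$$k<\alpha,\qquad\rho k<1,\qquad0<\rho<\frac{2(\alpha-k)}{\beta^2\nu^2-k^2}.\tag{4.1}$$

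*Then (2.1) has a solution. Moreover, any sequences $\{u_n\},\{w_n\},\{y_n\}$ generated by Algorithm 3.1 converge in norm to points $u\in H$, $w\in T(u)$, $y\in A(u)$ satisfying (2.1).*

*Proof.* For $n\ge1$, let $d_n=u_n-u_{n-1}$. By (b) and the choice of $w_n$ and $y_n$,

$$\|w_n-w_{n-1}\|\le c_n\nu\|d_n\|,\qquad\|y_n-y_{n-1}\|\le c_n\mu\|d_n\|.\tag{4.2}$$

Set

$$p=N(w_n,y_n)-N(w_{n-1},y_n),\qquad q=N(w_{n-1},y_n)-N(w_{n-1},y_{n-1}).$$

By (a), (c) and (4.2),

$$\langle p,d_n\rangle\ge\alpha\|d_n\|^2,\qquad\|p\|\le c_n\beta\nu\|d_n\|,\qquad\|q\|\le c_n\xi\mu\|d_n\|.$$

Subtracting two consecutive instances of (3.2) gives

$$d_{n+1}=(d_n-\rho p)+\rho\big[(I-L^*)p-L^*q-Bd_n\big].$$

An operator and its adjoint have the same norm, so by Lemma 2.1 the bracket has norm at most $c_nk\|d_n\|$. Expanding $\|d_n-\rho p\|^2$, we obtain

$$\|d_{n+1}\|\le\theta_n\|d_n\|,\qquad\theta_n=\sqrt{1-2\rho\alpha+\rho^2c_n^2\beta^2\nu^2}+\rho c_nk.$$

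Since $k<\alpha\le\beta\nu$, the upper bound on $\rho$ in (4.1) rearranges to

$$1-2\rho\alpha+\rho^2\beta^2\nu^2<(1-\rho k)^2.$$

Together with $\rho k<1$, this says that $\lim\theta_n<1$. Hence $\sum\|d_n\|<\infty$. By (4.2), all three sequences are Cauchy, with limits $u,w,y$, say. By (b),

$$\operatorname{dist}(w,T(u))\le\|w-w_n\|+\nu\|u_n-u\|\to0.$$

As $T(u)$ is closed, $w\in T(u)$, and likewise $y\in A(u)$. Since $F$ is continuous, letting $n\to\infty$ in (3.2) gives $F(u,w,y)=0$. By Theorem 3.1, this is (2.1). $\blacksquare$

*Remark 4.1.* With the sign printed in [3, Definition 2.3(a)], the convergence assertion is false. Take $H=\mathbb R$, $N(x,y)=x$, $T(u)=\{u\}$, $A(u)=\{0\}$, $b=0$ and $\eta(u,v)=v-u$. All the printed hypotheses hold with $\alpha=\beta=\nu=\sigma=\delta=\rho=1$ and $\gamma=\xi=\mu=1/4$, but (3.1) gives $u_{n+1}=2u_n$.

The existence assertion holds with either sign. Indeed, Lemma 2.1 uses the sign only to bound $\|I-L\|$. So, with the printed sign, $\eta$ and $b$ still have the stated form, and the pair $(-\eta,-b)$ satisfies Assumption 2.1 with the same constants. Passing to this pair replaces $F$ by $-F$, which has the same zeros.

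*Remark 4.2.* Lemma 2.1 shows that the hypotheses of [3, Theorem 4.1] admit neither a nonlinear $\eta$ nor a nondifferentiable $b$. The lemma uses condition (c) and the fact that the hypotheses hold on all of $H$. We make no claim about problems on a proper convex subset. Nor do we reprove the auxiliary result [3, Theorem 3.1] in its stated generality, which omits (c). The main theorem needs it only in the case covered by our Theorem 3.1.
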